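# Optimal Incentive-Compatible Exploration of Strongly Concave Rewards with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study incentivized exploration over a continuum of actions. A principal recommends points of $\mathbb R^d$ to self-interested agents and observes noisy rewards, and each recommendation must be an exact best response for the agent who receives it. We focus on *smooth and strongly concave* rewards drawn from an *arbitrary* prior. Exact incentive compatibility alone can force linear regret. We show that one forced action, used with probability at most $\epsilon$, removes this obstruction. For a fixed condition number, our policy has Bayesian regret $\tilde O(d\sqrt T)$, and its round-$t$ recommendation has expected suboptimality $\tilde O(d/\sqrt t)$. The bounds are polylogarithmic in $1/\epsilon$ and contain no prior-dependent constant. We prove a lower bound of $\Omega(\min\{T,d\sqrt{T\log(e/\epsilon)}\})$, so the regret is minimax optimal up to logarithms and equals the rate without incentives. Earlier guarantees under exact incentive compatibility concern finite action sets or linear rewards, and they restrict the prior. We also show that a kink in the reward, or a binding constraint on the action, raises the regret to $\Omega(T^{3/4})$.

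## 1 Introduction

In incentivized exploration (Kremer et al., 2014; Che and Hörner, 2018; Mansour et al., 2020), a platform learns from the users it advises. Each user acts once and cares only about her own reward. The platform wants some users to experiment, and its main lever is that it has seen past outcomes while they have not. A policy is *Bayesian incentive-compatible* (BIC) if every user, knowing the policy, prefers her recommendation to every other action.

Many such decisions are continuous: a dose, a price, or the settings of a machine. The standard nonparametric model for them is a smooth and strongly concave reward with bandit feedback. Without incentives, this model is well understood. The learner perturbs its best guess, estimates a gradient, and shrinks the perturbation as the guess improves. The resulting regret is $\tilde\Theta(d\sqrt T)$.

Incentives conflict with this method. With finitely many actions, a best response can be better than the alternatives by a positive margin, and that margin can pay for occasional experiments. On a continuum there is no margin. Incentive compatibility becomes an *equation*: the expected gradient at the recommended point, given the recommendation, must vanish. Discretizing does not help, because the user can deviate to a point off the grid. The platform can therefore move users only as far as its knowledge justifies, and it gains knowledge only by moving them.

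This raises the question we address: *can exactly incentive-compatible recommendations learn a nonparametric reward at the optimal rate, and what must be assumed about the prior?*

### 1.1 Related Work

Mansour et al. (2020) obtained $\tilde O(\sqrt T)$ regret for finitely many actions by hiding exploration among exploitation rounds. Their constants depend on the prior. Sellke and Slivkins (2023) showed that Thompson sampling is BIC after a warm start when the arms have independent priors, and they collected the warm start by increasing the exploration probability geometrically. Hu et al. (2022) treated combinatorial actions. Simchowitz and Slivkins (2024) used fabricated histories in reinforcement learning.

The closest work concerns linear rewards. Sellke (2023) extended the warm-start result under conditions on the prior and the action set, and showed that initial exploration can take exponential time. Schiffer and Sellke (2025) obtained polynomial sample complexity on the unit ball, under conditions on the prior, by making a weak signal grow exponentially. We use the same principle of growth. Other work relaxes the constraint through repeated payments (Frazier et al., 2014) or approximate incentive compatibility (Ramalingam et al., 2026). To our knowledge, no sublinear regret bound under exact incentive compatibility was known for nonparametric concave rewards on a continuum.

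Without incentives, the gradient estimation approach of Flaxman et al. (2005) gives $\tilde O(d\sqrt T)$ regret for unconstrained smooth and strongly concave rewards (Agarwal et al., 2010). Shamir (2013) proved a matching lower bound. Hazan and Levy (2014) handled constraints with shrinking ellipsoidal perturbations.

### 1.2 Our Contributions

We answer the question for every prior. If the principal may force one action with probability $\epsilon$, then all other recommendations can be exactly BIC and the regret is $\tilde O(d\sqrt T)$ (Theorem 2.10). The bound is polynomial in the condition number and in $\log(1/\epsilon)$. If the principal instead starts with one private observation at a uniformly random action, no forcing is needed and the regret is $\mathrm{poly}(d,\log T)\sqrt T$ (Corollary 2.12).

The proof has two main ingredients. The first turns any knowledge of the gradient into a Gaussian message to which the agent's expected gradient responds almost linearly. This yields the optimal dependence on $d$. The second is a boosting step that doubles the strength of a private signal while nearly preserving its correlation with the gradient.

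Section 3 shows that the rate is optimal up to logarithms, that $\epsilon=0$ forces linear regret, and that the result fails with kinks or binding constraints. All proofs are in the appendix.

## 2 Incentive-Compatible Learning with Bandit Feedback

We first define the model and present the components of the policy. We then assemble them in Algorithm 1.

### 2.1 Basic Definition and Notation

We write $|\cdot|$ for the Euclidean norm and $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Unless defined otherwise, $c$ and $C$ denote positive absolute constants.

**Definition 2.1.** For $\kappa\ge1$, let $\mathcal U_\kappa$ be the set of 1-strongly concave functions $u:\mathbb R^d\to\mathbb R$ whose gradient is $\kappa$-Lipschitz and whose maximizer satisfies $|x^\star|\le1$.

A reward $u\in\mathcal U_\kappa$ is drawn once from a known prior with $\mathbb E|u(0)|<\infty$. In round $t$, the principal chooses an action $x^t$ and a flag $J^t\in\{0,1\}$ that says whether the action is forced. It then observes $u(x^t)+\xi^t$, where the $\xi^t$ are independent $N(0,1)$ variables. Agent $t$ knows the prior, the policy and $t$, and she sees only $(x^t,J^t)$. The Bayesian regret is
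$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\,[u(x^\star)-u(x^t)].$$

**Definition 2.2.** A policy is *BIC with forcing budget $\epsilon$* if:

1. In every round, almost surely on $\{J^t=0\}$, the action $x^t$ maximizes $x\mapsto\mathbb E[u(x)\mid x^t,J^t]$.
2. At most one round is forced, and the probability that some round is forced is at most $\epsilon$.

By the tower property, it suffices to verify the first condition given any message that determines $(x^t,J^t)$.

Fix $T$ and $\epsilon\in(0,1]$. With $C_0$ a large absolute constant, set
$$L=\Big\lceil C_0\log\frac{2\kappa dT}{\epsilon}\Big\rceil,\quad \delta=\frac1{50\kappa^2},\quad \lambda=\frac\delta\kappa,\quad \beta=\frac{\delta}{2L},\quad \gamma=\frac{\beta^2}{L}.$$

The policy runs in epochs. Each epoch has a finite-valued *public state* $H$, which is part of every message in that epoch. Throughout Sections 2.2–2.4 and their proofs, all laws are conditional on $H$. Define
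$$\bar x=\arg\max_x\mathbb E\,u(x),\qquad g=\nabla u(\bar x),\qquad \sigma=\|g\|.$$
Then $\mathbb Eg=0$. Every average of functions in $\mathcal U_\kappa$ is maximized in the ball of radius $\kappa$, so $|\bar x|\le\kappa$ and $|g|\le2\kappa^2$.

### 2.2 Gaussian Messages

Suppose that the principal's posterior mean of $g$ is $m$. The law of $m$ may be irregular, for example supported on a few far-apart points. Revealing $m$ would then produce actions at which the curvature of $u$ can mask its slope. We seek a coarser message whose effect is nearly linear.

For a convex body $K$, let $\mathsf h_K$ be its support function and $K^\circ$ its polar. Let $w(K)=\mathbb E\,\mathsf h_K(Z)$ for $Z\sim N(0,I_d)$. We use the following result from a preprint of Bizeul and Klartag (2025, Corollary 1.7 and Eq. (15)), which builds on Milman (2015) and Klartag (2023).

**Lemma 2.3.** *If a convex body $K\subset\mathbb R^d$ has barycenter $0$, there is an invertible linear map $A$ with $w(AK)\,w((AK)^\circ)\le Cd\log^3(2d)$.*

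We deduce that correlation with a Gaussian can be converted into an almost linear conditional mean.

**Lemma 2.4.** *Let $m\in\mathbb R^d$ be centered and square integrable. Suppose that $\mathbb E[mZ^\top]=\mu U$, where $Z\sim N(0,I_k)$, $\mu>0$, and $U\in\mathbb R^{d\times k}$ has orthonormal columns. If*
$$0<\tau\le\frac{c\,\delta^2\mu k}{d\log^3(2d)\,\log\big(2d\|m\|/(\delta\mu)\big)},$$
*then $m$ can be coupled with $Z'\sim N(0,I_k)$ so that $\|\mathbb E[m\mid Z']-\tau UZ'\|\le\delta\tau\sqrt k$.*

**Remark.** For symmetric laws, statements of this type are related to the $K$-convexity estimate of Pisier (1989). Posteriors need not be symmetric, which is why we need Lemma 2.3. The first step of our proof is a projection familiar from barycentric optimal transport (Gozlan and Juillet, 2020).

### 2.3 Incentive-Compatible Gradient Estimator

Suppose that the principal knows a variable $Z'\sim N(0,I_k)$ that is correlated with $u$. It forms a *genuine* message $Q^\circ=\lambda Z'+\sqrt{1-\lambda^2}Z''$, where $Z''$ is a fresh standard Gaussian. It also draws independent *decoys* $Q_1,\dots,Q_n\sim N(0,I_k)$.

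Over $3n$ rounds, it uses the messages $\pm Q_1,\dots,\pm Q_n$ and $n$ copies of $Q^\circ$, in uniformly random order. With message $q$, it recommends the unique zero $x(q)$ of
$$F(x,q)=\tfrac23\,\mathbb E[\nabla u(x)]+\tfrac13\,\mathbb E[\nabla u(x)\mid Q^\circ=q].\tag{2.1}$$
Genuine and decoy messages have the same law. Hence $F(\cdot,q)$ is the expected gradient given message $q$, and *every one of these rounds is exactly BIC*. Let $y_i^\pm$ be the reward observed under message $\pm Q_i$. The rewards from genuine rounds are discarded.

**Lemma 2.5.** *Suppose that $\|\mathbb E[g\mid Z']-\tau UZ'\|\le\delta\tau\sqrt k$, $\kappa\tau\sqrt k\le\sigma$ and $n\ge d$. Put $r=\lambda\tau/3$ and $\mathcal E=\{\sum_iQ_iQ_i^\top\preceq9nI_k\}$. There are a deterministic orthogonal projection $\Pi$ and a deterministic $B\in\mathbb R^{d\times k}$ such that*
$$\hat g:=\frac{\mathbf 1_{\mathcal E}}{2nr}\,\Pi\sum_{i=1}^n(y_i^+-y_i^-)Q_i=B^\top g+\varepsilon+\zeta,$$
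*where:*

1. *$\|B\|_{\rm op}\le2$ and $\operatorname{tr}(U^\top B)\ge k/(4\kappa^2)$.*
2. *$\varepsilon$ is a function of $u$ and the decoys, with $\|\varepsilon\|\le\delta\tau\sqrt k+15d\sigma/(\lambda\sqrt n)$.*
3. *Given $u$, the decoys and the past, $\zeta$ is a centered Gaussian with a known covariance at most $\frac{9}{r^2n}I_k$.*

Combining the last two lemmas gives our basic operation, which we call a *probe*. It uses $n=\lceil C_1\kappa^{22}L^{14}d^2/\sigma^4\rceil$ for a large absolute constant $C_1$.

**Lemma 2.6.** *Let $a\in[2^{-L},\sqrt d]$ and $\eta\in[\beta/L,1]$. Let $m$ be the conditional mean of $g$ given a statistic known to the principal. Suppose that there are random vectors $f\in\mathbb R^d$ and $Z\sim N(0,I_d)$, not necessarily observed, with*
$$\|f\|\le a,\qquad \mathbb E\langle g,f\rangle\ge\eta\sigma a,\qquad \big\|\mathbb E[mZ^\top]-\mathbb E[gf^\top]\big\|_*\le\beta\eta\sigma a.$$
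*Then $3n$ BIC rounds produce an output $O=h+\frac{\sigma}{4a}Z^+$ with*
$$\|h\|\le3\sigma,\qquad \mathbb E\langle h,f\rangle\ge9\beta\eta\sigma a.$$
*Here $h$ is a function of $u$ and the decoys, and $Z^+\sim N(0,I_d)$ is independent of $u$, the decoys and the past.*

**Remark.** The output depends on the *law* of the private statistic, through the map $x(\cdot)$, but not on its realized value. A statistic can therefore be reused without leaking into the retained data.

### 2.4 Signal Amplification

Let $\mathcal R$ denote the list of probe outputs obtained so far in the epoch.

**Definition 2.7.** An *$(a,\pi)$-signal* is a deterministic linear combination $S=f+sZ$ of probe outputs, where $f$ collects the terms $h$ and $sZ$ collects the Gaussian terms, such that
$$Z\sim N(0,I_d),\qquad 0\le s\le\tfrac12,\qquad \|f\|\le a,\qquad \mathbb E\langle g,f\rangle\ge\pi\sigma a.$$

Thus $a$ measures the strength of a signal and $\pi$ measures its correlation with the gradient.

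The first signal comes from a *seed*. Let $\varrho=\beta\sigma/(40\kappa^4\sqrt d)$, and let $\mathcal B_i$ be the ball of radius $\varrho^2$ around $\bar x+\varrho e_i$. A *$p$-seed* is a random point $X$, independent of $u$, with $\mathbb P(X\in\mathcal B_i)=p$ for each $i\le d$, together with one noisy reward at $X$ and one at $\bar x$.

**Lemma 2.8.** *The following statements hold.*

1. *If $p\varrho\sigma\ge7d\,2^{-L}$, one probe turns a $p$-seed into a $(2^{-L},3\beta)$-signal.*
2. *Given an $(a,\pi)$-signal with $a\in[2^{-L},\sqrt d]$, at most $\gamma^{-2}$ probes either yield a $(2a,\pi-\beta/L)$-signal or ensure that*
$$\|\mathbb E[g\mid\mathcal R]\|\ge\gamma\sigma.\tag{2.2}$$
3. *If an $(a,\beta)$-signal with $a\ge\sqrt d$ exists, then (2.2) holds.*

**Remark.** Probing repeatedly with the latest output could lose a factor in correlation at every step. We instead approximate the old signal by new outputs and probe with the *residual*, as in greedy approximation (Barron et al., 2008). The loss in correlation is then additive.

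### 2.5 Algorithm and Regret Bound

With $C_2$ a large absolute constant, define
$$\theta=\frac{\gamma^2}{2\kappa},\qquad s_j=\kappa(1-\theta/2)^{j-1},\qquad N_j=\Big\lceil \frac{C_2\kappa^{30}L^{21}d^2}{s_j^2}\Big\rceil.$$

> **Algorithm 1: Exploration by Signal Amplification**
>
> Draw a secret index $\iota$ that equals each of $1,\dots,T$ with probability $\epsilon/T$, and equals $\infty$ otherwise. Start with a trivial public state $H$.
>
> For epochs $j=1,2,\dots$, each lasting $N_j$ rounds:
>
> 1. Compute $\bar x$ and $\sigma$ given $H$. If $\sigma^2<s_j$, recommend $\bar x$ for the whole epoch and skip Steps 2–4.
> 2. *(Seed.)* If $\iota=j$, force $X=\bar x+\varrho e_i$ for a uniformly random $i$. Otherwise recommend $X=\bar x$. In the next round, recommend $\bar x$.
> 3. *(Amplify.)* Apply Lemma 2.8(1). Then apply Lemma 2.8(2) repeatedly until (2.2) holds. Recommend $\bar x$ for the rest of the epoch.
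> 4. *(Disclose.)* Append to $H$ a rounding $\hat m$ of $\mathbb E[g\mid\mathcal R]$ to a finite grid, fine enough that $\|\mathbb E[g\mid\hat m]\|^2\ge\gamma^2\sigma^2/2$.

Condition (2.2) is a property of the joint law of $u$ and $\mathcal R$. The schedule within an epoch is therefore determined by $H$.

Let $\Delta_j=\mathbb E[u(x^\star)-u(\bar x)]$ in epoch $j$, where the expectation is now unconditional. The analysis rests on the following descent inequality.

**Lemma 2.9.** *In every epoch that starts by round $T$, Steps 2 and 3 need at most $N_j$ rounds, and $\Delta_{j+1}\le(1-\theta)\Delta_j+\theta s_j/2$.*

**Theorem 2.10.** *For every prior on $\mathcal U_\kappa$, every $T\ge1$ and every $\epsilon\in(0,1]$, Algorithm 1 is BIC with forcing budget $\epsilon$. For all $t\le T$,*
$$\tfrac12\,\mathbb E|x^t-x^\star|^2\le\mathbb E[u(x^\star)-u(x^t)]\le C\kappa^{20}L^{14}\frac{d}{\sqrt t}.$$
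*Consequently, $\mathrm{Reg}_T\le C\kappa^{20}L^{14}\,d\sqrt T$.*

**Remark.** The prior needs no density, independence or symmetry. All actions lie in the ball of radius $\kappa+1$, so the result holds on any action set containing that ball. A single payment of $\kappa\varrho^2/2<1$ can replace the forcing. We have not optimized the exponents of $\kappa$ and $L$.

Because the seed never leaks, one passive observation can serve every epoch.

**Corollary 2.12.** *Suppose that, before round 1, the principal privately sees one uniformly random point of the ball of radius $3\kappa$ and its noisy reward. For every prior on $\mathcal U_\kappa$, there is a BIC policy with no forced round that satisfies the bounds of Theorem 2.10 with $L=\lceil C_0d\log(2\kappa dT)\rceil$.*

See Appendices A–E for the proofs.

## 3 Lower Bounds

The first lower bound needs only quadratic rewards with a known Hessian.

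**Theorem 3.1.** *For all $d,T\ge1$ and $\epsilon\in[0,1]$, there is a prior on $\mathcal U_1$ under which every BIC policy with forcing budget $\epsilon$ has*
$$\mathrm{Reg}_T\ge c\min\Big\{T,\ d\sqrt{T\log(e/\epsilon)}\Big\}.$$
*In particular, the regret is at least $cT$ when $\epsilon=0$.*

For fixed $\kappa$ and $T\ge d^2$, Theorems 2.10 and 3.1 determine the minimax regret up to a factor polynomial in $\log(2dT/\epsilon)$.

Algorithm 1 relies on the fact that an arbitrarily weak signal about the gradient moves the best response. A kink or a binding constraint destroys this property.

**Theorem 3.2.** *Let $d=1$ and $T\ge36$. In each of the following settings, there is a two-point prior on 1-strongly concave rewards with $|x^\star|\le1$ under which every BIC policy with forcing budget $1$ has $\mathrm{Reg}_T\ge cT^{3/4}$:*

1. *The action set is $\mathbb R$, and the rewards have one kink.*
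2. *The action set is $[0,\infty)$, and the rewards have 3-Lipschitz derivatives.*

See Appendix F for the proofs.

## 4 Concluding Remarks and Future Directions

For smooth and strongly concave rewards with a fixed condition number, exact incentive compatibility costs only logarithmic factors, provided that one action may be forced with small probability. This holds for every prior, and it fails if no forcing or outside observation is available.

Our result is statistical. The policy computes posterior means and couplings, and we do not claim that it runs in polynomial time. The sharp dependence on $\kappa$ and $\log(1/\epsilon)$ remains open, as does the optimal dependence on $d$ in Corollary 2.12. Another direction is a mediator who advises several interacting agents in each round.

## A Proof of Lemma 2.4

We repeatedly use two standard facts. For $Z$ standard Gaussian, Bessel's inequality gives $\|\mathbb E[VZ^\top]\|_F\le\|V\|$. For any $V$ and $V'$, we have $\|\mathbb E[VV'^\top]\|_*\le\|V\|\|V'\|$. We write $|x|_K$ for the gauge of $K$.

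**Step 1: Separation.** Let $\mathcal C$ be the set of functions $\mathbb E[m\mid Z'=\cdot\,]$, over all couplings of $m$ with $Z'\sim N(0,I_k)$. It is a convex set of centered functions in Gaussian $L^2$. Let $\Phi$ be the projection of $\tau UZ'$ onto its closure, and put $Y=\tau UZ'-\Phi$. It suffices to show that $\|Y\|<\delta\tau\sqrt k$. Suppose otherwise.

Put $N=\mathbb E[YZ'^\top]$, $z=\operatorname{tr}(U^\top N)$ and $v=\tau z$. Every coupling of $m$ with $Y$ lifts to a coupling with $Z'$. The projection inequality therefore gives
$$0\le\sup_{\text{couplings}}\mathbb E\langle m,Y\rangle\le\mathbb E\langle\Phi,Y\rangle=v-\|Y\|^2<v.$$
In particular,
$$z\ge\|Y\|^2/\tau\ge\delta\sqrt k\,\|Y\|.\tag{A.1}$$

**Step 2: Two convex bodies.** By Kantorovich duality (Villani, 2003, Chapter 2), there is a proper closed convex $\varphi$ with $\mathbb E\varphi^*(m)+\mathbb E\varphi(Y)<v$. For small $\alpha>0$, let $\psi=(\varphi+\alpha|\cdot|^2)^*+\alpha|\cdot|^2$. This function is finite and strongly convex. It satisfies $\psi\le\varphi^*+\alpha|\cdot|^2$ and $\psi^*\le\varphi+\alpha|\cdot|^2$, so
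$$\mathbb E\psi(m)+\mathbb E\psi^*(Y)\le v.\tag{A.2}$$

For $b\in\mathbb R^d$, let $\psi_b(x)=\psi(x)-\langle b,x\rangle+\psi^*(b)$. Its minimum is $0$, attained at a point $x_b$. The barycenter of $K_b=\{\psi_b\le v\}$ is continuous in $b$. For large $|b|$, every $x\in K_b$ satisfies
$$\langle b,x\rangle\ge\psi^*(b)+\min\psi-v>0.$$
By Brouwer's theorem, some $b$ makes the barycenter zero. Fix this $b$ and write $K=K_b$. Then $\psi_b(0)\le v$. Define
$$K_1=\{\psi_b\le2v\}\subseteq x_b+2(K-x_b),\qquad K_2=b+4vK^\circ=\{y:\mathsf h_K(y-b)\le4v\}.$$

Since $\mathbb Em=0$ and $\psi^*\ge-\psi(0)$, (A.2) gives $\mathbb E\psi_b(m)\le v+\psi_b(0)\le2v$. Convexity gives $|m|_{K_1}\le1+\psi_b(m)/v$. Hence $\mathbb E|m|_{K_1}\le3$.

Fenchel's inequality gives $\mathsf h_K(Y-b)\le v+\psi^*(Y)-\psi^*(b)$. By (A.2),
$$\mathbb E\,\mathsf h_K(Y-b)\le2v-\mathbb E\psi_b(m)\le2v.$$
Since $\mathbb EY=0$, Jensen's inequality gives $\mathsf h_K(-b)\le2v$. Convexity then gives $|Y|_{K_2}\le1+\mathsf h_K(Y-b)/(2v)$. Hence $\mathbb E|Y|_{K_2}\le2$.

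Apply Lemma 2.3 to $K$. Because $w$ is translation invariant,
$$w(AK_1)\,w(A^{-\top}K_2)\le8v\,w(AK)\,w((AK)^\circ)\le Cvd\log^3(2d).\tag{A.3}$$

**Step 3: Truncation.** Let $K'$ be a convex body with $0$ in its interior, let $\mathbb E|V|_{K'}\le3$, and let $Z\sim N(0,I_k)$ be coupled with $V$. For $\Lambda\ge9$, put $V'=V\mathbf 1\{|V|_{K'}\le\Lambda\}$. Hölder's and Markov's inequalities give
$$\|\mathbb E[(V-V')Z^\top]\|_{\rm op}\le(9/\Lambda)^{1/4}\|V\|.\tag{A.4}$$

For some isometry $W:\mathbb R^k\to\mathbb R^d$ and every $\ell>0$,
$$\|\mathbb E[V'Z^\top]\|_*=\mathbb E\langle V',WZ\rangle\le\mathbb E\big[|V'|_{K'}\mathsf h_{K'}(WZ)\big]\le3\ell+\Lambda\,\mathbb E(\mathsf h_{K'}(WZ)-\ell)_+.$$
The mean of $\mathsf h_{K'}(WZ)$ is at most $w(K')$. Its Lipschitz constant is at most $\max_{x\in K'}|x|\le\sqrt{2\pi}\,w(K')$. Gaussian concentration with $\ell=C\sqrt{\log\Lambda}\,w(K')$ yields
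$$\|\mathbb E[V'Z^\top]\|_*\le C\sqrt{\log\Lambda}\;w(K').\tag{A.5}$$

**Step 4: Contradiction.** Choose $\Lambda$ so that $\vartheta:=(9/\Lambda)^{1/4}=\delta\mu/(6\sqrt d\,\|m\|)$, and note that $\mu\le\|m\|$. Truncate $m$ using $K_1$ and $Y$ using $K_2$, obtaining $m'$ and $Y'$. Put
$$M'=\mathbb E[m'Z^\top],\qquad N'=\mathbb E[Y'Z'^\top],\qquad \Gamma=M'^\top N'=(AM')^\top(A^{-\top}N').$$
By (A.4), $\|M'-\mu U\|_{\rm op}\le\vartheta\|m\|$ and $\|N'-N\|_{\rm op}\le\vartheta\|Y\|$. Thus $\|M'\|_{\rm op}\le2\mu$, $\|N'\|_F\le2\|Y\|$ and $\|\Gamma\|_F\le4\mu\|Y\|$. Using (A.1),
$$\operatorname{tr}\Gamma\ge\mu z-\mu k\vartheta\|Y\|-2\sqrt k\,\vartheta\|m\|\|Y\|\ge\mu z/2.$$

Let $\varsigma_i$ be the singular values of $\Gamma$. Horn's inequality for products (Bhatia, 1997, Chapter IV) and Cauchy–Schwarz give $(\sum_i\sqrt{\varsigma_i})^2\le\|AM'\|_*\|A^{-\top}N'\|_*$. By Hölder's inequality, (A.5) and (A.3),
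$$(\mu z/2)^3\le\Big(\sum_i\sqrt{\varsigma_i}\Big)^2\sum_i\varsigma_i^2\le C\tau zd\log^3(2d)\log\Lambda\cdot\mu^2\|Y\|^2.$$
Together with (A.1), this gives $\delta^2\mu k\le C\tau d\log^3(2d)\log\Lambda$. Since $\log\Lambda\le C\log(2d\|m\|/(\delta\mu))$, this contradicts the assumption on $\tau$ when $c$ is small. ∎

## B Proof of Lemma 2.5

Let $Q\sim N(0,I_k)$ be independent of $u$. Write $P\Phi(q)=\mathbb E\,\Phi(\lambda q+\sqrt{1-\lambda^2}Z)$ and $\Phi_x(z)=\mathbb E[\nabla u(x)\mid Z'=z]$. The second term of (2.1) is $\frac13P\Phi_x(q)$.

**Size of the perturbation.** Put $y(q)=x(q)-\bar x$. Strong concavity gives $|y(q)|\le|F(\bar x,q)|=\frac13|P\Phi_{\bar x}(q)|$. The function $\Phi_{\bar x}$ is centered, and its $L^2$ norm is at most $2\tau\sqrt k$. The operator $P$ contracts centered functions by the factor $\lambda$. By Gaussian hypercontractivity it also has norm one from $L^2$ to $L^8$, because $\lambda^2\le1/7$. Hence
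$$\|y(Q)\|\le2r\sqrt k,\qquad(\mathbb E|y(Q)|^8)^{1/8}\le\tau\sqrt k.\tag{B.1}$$

**Derivative of the response.** We have
$$\partial_qF(x,q)=\frac{\lambda}{3\sqrt{1-\lambda^2}}\,\mathbb E\big[\Phi_x(\lambda q+\sqrt{1-\lambda^2}Z)Z^\top\big].$$
This is uniformly bounded for $|x|\le\kappa$, so $x(\cdot)$ is Lipschitz. Let $D(q)$ be its Jacobian, and let $N(q)=\partial_qF(x(q),q)$. Since $F(\cdot,q')$ is the gradient of a 1-strongly concave, $\kappa$-smooth function and vanishes at $x(q')$,
$$\langle F(x(q),q'),x(q')-x(q)\rangle\ge|x(q')-x(q)|^2,\qquad |F(x(q),q')|\le\kappa|x(q')-x(q)|.$$
Letting $q'\to q$ along a direction $v$ gives, for almost every $q$,
$$|Dv|\le|Nv|,\qquad\langle Nv,Dv\rangle\ge|Nv|^2/\kappa^2.\tag{B.2}$$

Write $\Phi_x(z)=\tau Uz+E(z)+R_x(z)$, where $\|E(Z)\|\le\delta\tau\sqrt k$ and $|R_x|\le\kappa|x-\bar x|$. The linear part contributes exactly $rU$ to $N$. Put $\Xi=N-rU$. Bessel's inequality gives
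$$\|\Xi(q)\|_F\le\tfrac\lambda2\Big(\sqrt{P|E|^2(q)}+\kappa|y(q)|\Big).$$
By (B.1) and $\lambda\kappa=\delta$, we get $\mathbb E\|\Xi(Q)\|_F^2\le9\delta^2r^2k$.

Let $\Pi$ project onto the eigenvectors of $\mathbb E[\Xi^\top\Xi]$ with eigenvalue at most $18\delta^2r^2$. Its rank is at least $k/2$. For a unit vector $v$ in its range, $\|\Xi v\|\le5\delta r=r/(10\kappa^2)$. Hence $0.9r\le\|Nv\|\le1.1r$, and (B.2) gives
$$\|Dv\|\le1.1r,\qquad r\,\mathbb E\langle Uv,Dv\rangle\ge\frac{\|Nv\|^2}{\kappa^2}-\|\Xi v\|\|Dv\|\ge\frac{r^2}{2\kappa^2}.\tag{B.3}$$
The first claim follows with $B=\mathbb E[D(Q)]\Pi/r$.

**Bias and sampling error.** Gaussian integration by parts gives
$$\phi:=\mathbb E[u(x(Q))Q\mid u]=\mathbb E[D(Q)^\top\nabla u(x(Q))\mid u].$$
Since $|\nabla u(x(Q))-g|\le\kappa|y(Q)|$, (B.1) and (B.3) give
$$|\Pi\phi/r-B^\top g|\le3\kappa r\sqrt k=\delta\tau\sqrt k.$$
In particular, $\|\Pi\phi/r\|\le3\sigma$.

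Let $\phi_n=\frac1{2n}\sum_i(u(x(Q_i))-u(x(-Q_i)))Q_i$. Its mean given $u$ is $\phi$. Using $|u(x(q))-u(\bar x)|\le|g||y(q)|+\kappa|y(q)|^2$, (B.1) and $(\mathbb E|Q|^4)^{1/4}\le2\sqrt k$, we get
$$\sqrt n\,\|\phi_n-\phi\|\le\big\|(u(x(Q))-u(\bar x))Q\big\|\le2k\tau(\sigma+\kappa\tau\sqrt k)\le4k\tau\sigma.$$
The standard bound on the largest singular value of a Gaussian matrix gives $\mathbb P(\mathcal E^c)\le e^{-n/2}$, and $\mathcal E$ is independent of $u$. Therefore $\varepsilon=\mathbf 1_{\mathcal E}\Pi\phi_n/r-B^\top g$ satisfies
$$\|\varepsilon\|\le\delta\tau\sqrt k+\frac{12k\sigma}{\lambda\sqrt n}+3\sigma e^{-n/4}.$$
This proves the second claim.

The remaining term $\zeta$ comes from the reward noise. Its conditional covariance is $\mathbf 1_{\mathcal E}\Pi(\sum_iQ_iQ_i^\top)\Pi/(2n^2r^2)$, which proves the third claim. ∎

## C Proof of Lemma 2.6

Let $M=\mathbb E[mZ^\top]$ and $\omega=\eta\sigma a/(2L)$, so that $\delta\omega=\beta\eta\sigma a$. The assumptions give $\|M\|_*\ge\operatorname{tr}M\ge\eta\sigma a/2$. Since $\sum_{k\le d}1/k\le L$, there is a $k$ for which the $k$-th singular value of $M$ is at least $\mu:=\omega/k$.

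Let $U$ contain the top $k$ left singular vectors of $M$. There is a matrix $V\in\mathbb R^{d\times k}$ with $\|V\|_{\rm op}\le1$ and $MV=\mu U$. Adding independent Gaussian noise to $V^\top Z$ gives $Z_k\sim N(0,I_k)$ with $\mathbb E[mZ_k^\top]=\mu U$.

Since $\|m\|\le\sigma$ and $a\ge2^{-L}$, we have $\log(2d\|m\|/(\delta\mu))\le CL$. Lemma 2.4 therefore applies with
$$\tau=\frac{c\,\delta^2\omega}{dL^4}$$
for some $c\le1$. The principal draws $Z'$ from the resulting conditional law given $m$. Then $\mathbb E[g\mid Z']=\mathbb E[m\mid Z']$.

Since $a\le\sqrt d$, we have $\tau\sqrt k\le\delta^2\omega/a=\delta\beta\eta\sigma$, so Lemma 2.5 applies. Our choice of $n$ and the bound $\sigma\le2\kappa^2$ give
$$\sqrt n\ge\tfrac14\sqrt{C_1}\,L^7d\,\max\{\kappa^9/\sigma^2,\ \kappa^7\}.$$
Also $1/\eta\le100\kappa^2L^2$. For large $C_1$, it follows that
$$\|\varepsilon\|\le\beta\eta\sigma,\qquad\frac3{r\sqrt n}\le\frac\sigma{4a}.$$

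The principal forms $O$ by adding Gaussian noise to $V\hat g$, chosen so that the total noise has conditional covariance $(\sigma/4a)^2I_d$. Then $h=VB^\top g+V\varepsilon$ satisfies $\|h\|\le3\sigma$. Finally,
$$\mathbb E\langle h,f\rangle\ge\operatorname{tr}\big(VB^\top\mathbb E[gf^\top]\big)-\delta\omega\ge\mu\operatorname{tr}(B^\top U)-3\delta\omega\ge\frac{\omega}{4\kappa^2}-3\delta\omega\ge9\delta\omega.\qquad∎$$

## D Proof of Lemma 2.8

**Part 1.** Let $y$ and $y'$ be the rewards at $X$ and $\bar x$. Define $V\in[-1,1]^d$ by $V_i=\mathbf 1\{X\in\mathcal B_i\}\sin(y-y')$.

On $\{X\in\mathcal B_i\}$, smoothness gives $|u(X)-u(\bar x)-\varrho g_i|\le4\kappa^2\varrho^2$ and $|u(X)-u(\bar x)|\le6\kappa^2\varrho$. We have $\mathbb E\sin(z+\xi)=e^{-1}\sin z$ for $\xi\sim N(0,2)$, and $|\sin z-z|\le z^2$. Hence
$$\mathbb E[V\mid u]=\frac{p\varrho}{e}(g+b),\qquad|b|\le40\kappa^4\sqrt d\,\varrho=\beta\sigma.$$

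For a parameter $\alpha\in(0,1]$, the principal draws $Z$ with density
$$1+\frac{\alpha}{2d}\sum_{i=1}^d(V_i-\mathbb EV_i)\operatorname{sign}(z_i)$$
relative to $N(0,I_d)$. The marginal law of $Z$ is exactly $N(0,I_d)$. With $m=\mathbb E[g\mid Z]$,
$$\mathbb E[mZ^\top]=\mathbb E[gZ^\top]=\frac{\alpha p\varrho}{e\sqrt{2\pi}\,d}\,\mathbb E[g(g+b)^\top].$$
Since $e\sqrt{2\pi}<7$, we can choose $\alpha$ so that the scalar factor equals $a/\sigma$, where $a=2^{-L}$.

Lemma 2.6 now applies with $f=ag/\sigma$ and $\eta=1$. It returns $O$ with $\|h\|\le3\sigma$ and $\mathbb E\langle g,h\rangle\ge9\beta\sigma^2$. Thus $\frac a{3\sigma}O$ is an $(a,3\beta)$-signal.

**Part 2.** Let $S=f+sZ$ be the given signal, and put $\eta=\beta/L$, so that $\gamma=\beta\eta$. Suppose that we have obtained new outputs $O_i=h_i+\frac\sigma{4a}Z_i$ for $i\le\ell$, starting from $\ell=0$. Let $b\in\mathbb R^\ell$ minimize
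$$\mathcal Q_\ell(b)=\Big\|f-\sum_ib_ih_i\Big\|^2+\sigma^2|b|^2.$$
Put $\hat f=\sum_ib_ih_i$ and $\rho=f-\hat f$. Comparison with $b=0$ gives $\|\rho\|\le a$ and $|b|\le a/\sigma$. The Gaussian part of $\sum_ib_iO_i$ therefore has standard deviation at most $1/4$ in each coordinate. Optimality under rescaling of $b$ gives $\mathbb E\langle\rho,\hat f\rangle=\sigma^2|b|^2\ge0$, so $\|\hat f\|\le\|f\|\le a$.

If (2.2) holds, we stop. If $\mathbb E\langle g,\rho\rangle<\eta\sigma a$, we also stop, because $2\sum_ib_iO_i$ is then a $(2a,\pi-\eta)$-signal.

Otherwise, the principal adds independent Gaussian noise to $S-\sum_ib_iO_i$ to obtain $S'=\rho+\tilde Z$, where $\tilde Z\sim N(0,I_d)$ is independent of $u$. Let $m=\mathbb E[g\mid S']$. Since (2.2) fails, $\|m\|\le\gamma\sigma$. The identities $\mathbb E[(g-m)S'^\top]=0$ and $\mathbb E[g\tilde Z^\top]=0$ give
$$\mathbb E[m\tilde Z^\top]-\mathbb E[g\rho^\top]=-\mathbb E[m\rho^\top].$$
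The right side has nuclear norm at most $\gamma\sigma a$. Lemma 2.6, applied to $\rho$, yields $O_{\ell+1}$ with $\|h_{\ell+1}\|\le3\sigma$ and $\mathbb E\langle h_{\ell+1},\rho\rangle\ge9\gamma\sigma a$. Optimizing only the new coefficient shows that
$$\min\mathcal Q_{\ell+1}\le\min\mathcal Q_\ell-\frac{(9\gamma\sigma a)^2}{9\sigma^2+\sigma^2}\le\min\mathcal Q_\ell-\gamma^2a^2.$$
The objective is nonnegative and starts at no more than $a^2$. Hence at most $\gamma^{-2}$ probes occur.

**Part 3.** We have $\|S\|\le a+\sqrt d\le2a$. Therefore
$$\beta\sigma a\le\mathbb E\langle g,S\rangle\le2a\,\|\mathbb E[g\mid\mathcal R]\|.$$
Since $\gamma\le\beta/2$, (2.2) follows. ∎

## E Proofs of Lemma 2.9, Theorem 2.10 and Corollary 2.12

**Independence of the seed.** Each probe output is a function of $u$, $H$, fresh decoys and fresh noise. By induction over epochs, $(u,H)$ is independent of $\iota$. Given $H$, Step 2 therefore supplies a $p$-seed with $p=\epsilon/(dT)$.

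**Proof of Lemma 2.9.** If epoch $j$ starts by round $T$, then $j=1$ or $N_{j-1}\le T$. Either way, $s_j\ge1/(2\sqrt T)$. When $\sigma^2\ge s_j$, it follows that
$$\frac{p\varrho\sigma}{7d}\ge\frac{c\,\epsilon}{L\kappa^6d^3T^2}\ge2^{-L}$$
for large $C_0$. Thus Lemma 2.8(1) applies.

At most $2L$ doublings take $a$ above $\sqrt d$, and they reduce $\pi$ from $3\beta$ to no less than $\beta$. By Lemma 2.8(3), condition (2.2) is reached within
$$2+3n(1+2L\gamma^{-2})\le C\kappa^{30}L^{21}d^2/\sigma^4\le N_j$$
rounds.

Let $\Delta(H)=\mathbb E[u(x^\star)-u(\bar x)\mid H]$. Smoothness and strong concavity give
$$\sigma^2/(2\kappa)\le\Delta(H)\le\sigma^2/2.\tag{E.1}$$
Suppose that $\sigma^2\ge s_j$. After disclosure, the action $\bar x+\mathbb E[g\mid\hat m]/\kappa$ improves the expected reward by at least
$$\frac{\|\mathbb E[g\mid\hat m]\|^2}{2\kappa}\ge\frac{\gamma^2\sigma^2}{4\kappa}\ge\theta\Delta(H).$$
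The next epoch's $\bar x$ does at least as well. If instead $\sigma^2<s_j$, then $\Delta(H)\le s_j/2$ and the public state is unchanged. In both cases, the next expected gap is at most $(1-\theta)\Delta(H)+\theta s_j/2$. Averaging over $H$ completes the proof. ∎

**Proof of Theorem 2.10.** Probe rounds are BIC by (2.1). Every other unforced round recommends $\bar x$, the best response given $H$. The event of not being forced conveys nothing further about $u$, because $\iota$ is independent of $(u,H)$. The forcing budget holds by construction.

We have $\Delta_1\le\mathbb E[u(x^\star)-u(0)]\le\kappa/2\le s_1$. Lemma 2.9 and induction give $\Delta_j\le s_j$.

Let round $t$ belong to epoch $j$. A best response to a message containing $H$ has expected reward at least that of $\bar x$. Given $H$, a forced action loses at most $\kappa\varrho^2/2\le\Delta(H)$ in expectation relative to $\bar x$, by $\mathbb Eg=0$ and (E.1). Hence $\mathbb E[u(x^\star)-u(x^t)]\le2s_j$.

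Summing the geometric epoch lengths gives
$$t\le\sum_{i\le j}N_i\le\frac{C\kappa^{30}L^{21}d^2}{\theta s_j^2}\le\frac{C\kappa^{39}L^{27}d^2}{s_j^2}.$$
This proves the bound for round $t$. The distance bound follows from strong concavity, and the regret bound follows by summing over $t$. ∎

**Proof of Corollary 2.12.** In Step 2, recommend $\bar x$ in both rounds, and use the initial point and its reward as $X$ and $y$. By the same induction, $X$ and its noise remain independent of $(u,H)$. Each $\mathcal B_i$ lies in the ball of radius $3\kappa$, so this is a $p$-seed with $p=(\varrho^2/(3\kappa))^d$. Whenever $\sigma^2\ge s_j$,
$$\log\frac{7d}{p\varrho\sigma}\le Cd\log(2\kappa dTL)\le L\log2$$
for the stated $L$ and large $C_0$. The rest of the proof is unchanged. ∎

## F Proofs of Theorems 3.1 and 3.2

In both proofs, the reward is indexed by a parameter $\Theta$. Let $\mathcal F_t$ be the principal's information when it chooses $(x^t,J^t)$, including its own randomness. Put $m_t=\mathbb E[\Theta\mid\mathcal F_t]$.

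Suppose that $\Theta-m_t$ is conditionally 1-sub-Gaussian, and that the next observation is $\langle\Theta,b\rangle+\xi^t$ up to a known term. The Donsker–Varadhan inequality bounds $|m_{t+1}-m_t|^2$ by twice the relative entropy of the new posterior from the old. The mean of that relative entropy is the mutual information, which is at most $|b|^2/2$. Thus
$$\mathbb E\big[|m_{t+1}-m_t|^2\mid\mathcal F_t\big]\le|b|^2.\tag{F.1}$$

**Proof of Theorem 3.1.** Let $\Theta$ be a standard Gaussian conditioned on $[-1,1]^d$, so that $\mathbb E|\Theta|^2\ge d/4$. Set
$$u(x)=r\langle\Theta,x\rangle-\tfrac12|x|^2,\qquad r^4=\min\Big\{\frac1{d^2},\ \frac1T\max\Big\{\frac1{32},\log\frac1{8\epsilon}\Big\}\Big\}.$$
Then $x^\star=r\Theta$ and $u\in\mathcal U_1$. Every posterior is 1-strongly log-concave, so (F.1) applies with $b=rx^t$.

Put $v_t=\mathbb E|m_t|^2$, which is nondecreasing with $v_1=0$. The regret in round $t$ is at least $\frac{r^2}2(d/4-v_t)$. If $v_T\le d/8$, we obtain $\mathrm{Reg}_T\ge r^2dT/16$, which is the claim. There are two cases.

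*Case 1: $r^4T\le\log(1/(8\epsilon))$.* In an unforced round, incentive compatibility gives $x^t=r\,\mathbb E[m_t\mid x^t,J^t]$. A forced round contributes at most the posterior variance, which is at most $d$. By (F.1) and Jensen's inequality,
$$v_{t+1}\le(1+r^4)v_t+d\,\mathbb P(J^t=1).$$
Therefore $v_T\le\epsilon de^{r^4T}\le d/8$.

*Case 2: $r^4T\le1/32$.* Suppose that $\mathrm{Reg}_T<r^2dT/16$. By (F.1) and $|x^t|^2\le2|x^t-x^\star|^2+2r^2d$,
$$v_T\le r^2(4\,\mathrm{Reg}_T+2r^2dT)\le d/8.$$
This is a contradiction. ∎

**Proof of Theorem 3.2.** Let $\Theta$ be a uniform sign, and let $r^4=1/(128\sqrt T)$. In both settings, use
$$u(x)=-x^2-\tfrac r2|x|+r^2\Theta\sin(x/r).$$
Away from zero, $u''\in[-3,-1]$, and the kink is concave. The action $0$ reveals nothing about $\Theta$, and it loses at least $r^2/24$ when $\Theta=1$. An unforced agent accepts $x^t\ne0$ only if $|\mathbb E[\Theta\mid x^t,J^t]|>1/2$.

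Let $\psi(m)=(|m|-1/4)_+^2$, $\Psi_t=\mathbb E\psi(m_t)$ and $q_t=\mathbb P(x^t\ne0,J^t=0)$. Jensen's inequality gives $q_t\le16\Psi_t$.

Since $\psi'$ is 2-Lipschitz, (F.1) shows that a nonzero action increases $\psi(m_t)$ by at most $r^4$ in conditional expectation. The contributions to $\Psi_{t+1}$ are of three kinds:

- Unforced rounds contribute at most $r^4\sum_{s\le t}q_s$.
- A forced round that follows an unforced nonzero action contributes at most $r^4\sum_{s\le t}q_s$.
- Any other forced round starts from $m_s=0$ and ends with $|m_{s+1}|\le r^2(r^2+|\xi^s|)$. It contributes at most $\mathbb P(|\xi^s|>1/(8r^2))\le2e^{-\sqrt T}$.

Consequently,
$$\Psi_{t+1}\le2e^{-\sqrt T}+32r^4\sum_{s\le t}\Psi_s.$$
Iterating gives $\Psi_t\le2e^{-3\sqrt T/4}$ for all $t\le T$. Thus $q_t\le3/8$ when $T\ge36$.

It follows that $\mathbb P(\Theta=1,x^t=0)\ge1/8-\mathbb P(J^t=1)$. Summing over $t$ gives
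$$\mathrm{Reg}_T\ge\frac{r^2}{24}\Big(\frac T8-1\Big)\ge cT^{3/4}.\qquad∎$$
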